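# Minimax Last-Iterate Rates of Policy Gradients for Risk-Constrained Reinforcement Learning without Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Constrained Reinforcement Learning* (CRL), the agent has to deliver one policy that is both nearly optimal and nearly feasible. Under weak $\psi$-gradient domination and the existence of a saddle point, Montenegro et al. (2024) obtain such a policy from $\widetilde{\mathcal O}(\epsilon^{-2-4/\psi})$ samples when the constraints are expected costs. They leave open constraints on *risk measures*. We introduce `F-PG`, a primal method that needs no saddle point and no Slater condition, and that accepts expected-cost, chance, mean-variance and CVaR criteria. Its sample complexity is
$$\widetilde{\mathcal O}\big(\epsilon^{-2}+\epsilon^{1-4/\psi-d}\big).$$
Here $d$ measures the set of nearly optimal auxiliary variables of the risk measures and is not an input. It is zero for expected costs, and it never exceeds the number of CVaR criteria plus half the number of mean-variance criteria. We prove a lower bound for first-order oracles that matches this rate up to logarithms, for every $\psi\in[1,2]$ and every admissible $d$.

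## 1 Introduction

A controller is seldom judged on its return alone. It must also respect budgets on energy, wear or damage, which Constrained Markov Decision Processes (CMDPs, Altman, 1999) express as bounds on cumulative costs. When rare outcomes matter, the bounds are placed on a risk measure, such as the Conditional Value at Risk (CVaR, Rockafellar and Uryasev, 2000) or the Mean-Variance (MV). Since a single policy is deployed, a guarantee on the average of the iterates is not enough.

For general parameterizations, Montenegro et al. (2024, Theorems 3.1 and 3.2) give a *last-iterate* guarantee for their primal-dual method `C-PG`. With gradient domination of exponent $\psi\in[1,2]$, it uses $\widetilde{\mathcal O}(\epsilon^{-2/\psi})$ exact gradients or $\widetilde{\mathcal O}(\epsilon^{-2-4/\psi})$ samples. The latter is $\widetilde{\mathcal O}(\epsilon^{-6})$ for $\psi=1$. Mondal and Aggarwal (2026) reach $\widetilde{\mathcal O}(\epsilon^{-4})$ for Fisher-non-degenerate policies and one constraint. Three gaps remain: $(i)$ these rates are worse than the unconstrained rate $\epsilon^{1-4/\psi}$; $(ii)$ they need a saddle point or a Slater point; $(iii)$ they do not cover CVaR or MV, a question raised in Remark 4.1 of Montenegro et al. (2024).

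**Original Contribution.** We address the three gaps together.

- In Section 2, we state a risk-constrained problem that covers action-based and parameter-based exploration.
- In Section 3, we present `F-PG` and prove that it uses $\widetilde{\mathcal O}(\epsilon^{1-2/\psi-d})$ exact gradients or $\widetilde{\mathcal O}(\epsilon^{-2}+\epsilon^{1-4/\psi-d})$ samples. No Lagrange multiplier enters the bounds. For $\psi=1$, the worst-case sample complexity is $\epsilon^{-3}$ with expected costs, $\epsilon^{-3.5}$ with one MV criterion, and $\epsilon^{-4}$ with one CVaR criterion.
- In Section 4, we show that no algorithm with the same oracle improves these exponents.

Appendix B discusses earlier work and the origin of the tools we use. The proofs are in Appendices C–F.

## 2 Preliminaries

**Notation.** We write $[\![n,m]\!]=\{n,\dots,m\}$, $[\![n]\!]=[\![1,n]\!]$ and $x^+=\max\{0,x\}$. Norms are Euclidean. The parameter space $\mathcal V$ is a closed convex subset of a Euclidean space. The *slope* of a differentiable function $F$ on $\mathcal V$ is
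$$G_F(v):=\sup_{w\in\mathcal V\setminus\{v\}}\frac{\langle\nabla F(v),v-w\rangle^+}{\|v-w\|}.$$
It equals $\|\nabla F(v)\|$ at interior points.

**Constrained Markov Decision Processes.** A trajectory $\tau$ has cumulative costs $C_i(\tau)\in[0,J_{\max}]$ for $i\in[\![0,U]\!]$, where $C_0$ is the negated return. The state and action spaces are arbitrary. Each $v\in\mathcal V$ induces a law of $\tau$, with expectation $\mathbb E_v$. In *action-based* exploration, $v$ parameterizes a stochastic policy. In *parameter-based* exploration, it parameterizes a hyperpolicy from which the policy is drawn.

**Risk Measures.** We use the unified form of Bisi et al. (2022):
$$J_i(v,\eta):=\mathbb E_v[f_i(C_i(\tau),\eta)],\qquad R_i(v):=\min_{\eta\in\mathbb R}J_i(v,\eta).$$

| Criterion | $f_i(c,\eta)$ | Order $r_i$ |
|---|---|---|
| Expected cost | $c$ | – |
| Chance, threshold $\bar c_i$ | $\mathbb 1\{c\ge \bar c_i\}$ | – |
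| CVaR, level $\vartheta_i\in(0,1)$ | $\eta+(c-\eta)^+/(1-\vartheta_i)$ | 1 |
| MV, weight $\kappa_i>0$ | $c+\kappa_i(c-\eta)^2$ | 2 |

Let $I$ be the set of CVaR and MV indices, and let $\nu:=\sum_{i\in I}1/r_i$. For $i\in I$, we fix a compact interval $H_i$ that contains a minimizer of $J_i(v,\cdot)$ for every $v$. The choice $[0,J_{\max}]$ is always valid. For $i\notin I$, we set $H_i=\{0\}$. Let $H:=\prod_iH_i$.

**Constrained Optimization Problem.** We consider
$$\min_{v\in\mathcal V}R_0(v)\quad\text{s.t.}\quad R_i(v)\le b_i,\quad i\in[\![U]\!], \tag{1}$$
and suppose that it has a solution $v^*$. We write $b_0:=R_0(v^*)$, which the learner does not know. A point $v\in\mathcal V$ is a *$t$-solution* if $R_i(v)\le b_i+t$ for all $i\in[\![0,U]\!]$.

## 3 Last-Iterate Global Convergence of F-PG

We describe the method in Section 3.1, state the assumptions in Section 3.2, and give the guarantees in Section 3.3.

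### 3.1 Funnel Approach

Fix a starting point $v_0$. Let $\Delta_0$ bound $J_i(v_0,\eta)-b_i$ for all $i$ and $\eta\in H_i$. We also require $\Delta_0\ge|H_i|/(1-\vartheta_i)$ for CVaR indices and $\Delta_0\ge\kappa_i|H_i|^2$ for MV indices. Since $b_i\ge0$, such a number can be computed from $J_{\max}$, $H$ and the risk parameters. For $\epsilon\le\Delta_0$, set
$$\Delta_s:=4^{-s}\Delta_0,\qquad S:=\lceil\log_4(5\Delta_0/\epsilon)\rceil,$$
so that $\epsilon/20<\Delta_S\le\epsilon/5$.

**Cells.** The box $H$ is the cell of level 0. The $4^\nu$ children of a cell are obtained by cutting each CVaR side into four equal parts and each MV side into two. A cell $Q$ has a set $\mathcal T(Q)$ of *tests* $a=(i,\eta)$. It contains the left endpoint of side $i$ for every $i$, and also the right endpoint for MV indices. For $a=(i,\eta)$, we write
$$F_a:=J_i(\cdot,\eta),\qquad z_a:=b_i+B,$$
where $B$ is the error floor defined in Assumption 3.1. Tests with $i=0$ are *objective* tests, and the others are *constraint* tests.

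**Update.** In a cell of level $s$, `F-PG` starts from the last iterate of the parent cell. It keeps running values $y^k_a\approx F_a(v^k)$ and builds the linear models
$$m_a(w):=y_a^k+\langle\widehat\nabla F_a(v^k),w-v^k\rangle.$$
It then sets $y_a^{k+1}=m_a(v^{k+1})$, where
$$v^{k+1}\in\arg\min_{w\in\mathcal V,\ \|w-v^k\|\le\zeta_s}\ \max_{a\text{ objective}}m_a(w)\quad\text{s.t.}\quad m_a(w)\le z_a+e_{k+1}\ \text{ for all constraint tests }a. \tag{2}$$
The tolerance $e_k$ decreases linearly from $25\Delta_s$ to $4\Delta_s$, forming a funnel. Problem (2) is convex and does not involve $b_0$. If it is infeasible, the cell is dropped.

**Search.** The next cell to be refined is the one with the most optimistic objective value. Function values are estimated directly only at $v_0$. They are carried from a parent to a child by integrating estimated gradients along a segment. When $\nu=0$, there is one cell per level and the method produces a single sequence of iterates. Appendix A gives the pseudo-code.

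### 3.2 Assumptions

**Assumption 3.1** (Weak $\psi$-Gradient Domination at Fixed $\eta$). *There are $\psi\in[1,2]$, $\alpha>0$ and $\beta\ge0$ such that, for every $\eta\in H$ and every probability vector $p$ on $[\![0,U]\!]$, the function $F=\sum_ip_iJ_i(\cdot,\eta_i)$ satisfies*
$$G_F(v)^\psi\ge\alpha\Big(F(v)-\inf_{\mathcal V}F\Big)-\beta\qquad\text{for all }v\in\mathcal V. \tag{3}$$
*We write $B:=\beta/\alpha$.*

For expected costs, this is Assumption 3.2 of Montenegro et al. (2024) with two changes. First, the weights are normalized. For $\psi=1$, their inequality for all multipliers implies ours, by scaling and continuity. Corollary 3.3 treats their normalization for every $\psi$.

Second, we use the slope, which is the gradient norm when $\mathcal V$ is the whole space. On a proper subset the gradient norm is not enough: $v_2-v_1^2$ has gradient norm at least 1 on $[-1,2]\times[0,1]$, yet $(-1,0)$ is a spurious local minimum. Allowing proper subsets matters, because a smooth function that satisfies (3) on the whole space with $\beta=0$ and $\psi<2$ is constant (Masiha et al., 2026, Theorem 2.1).

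**Remark 3.1** (Why is $\eta$ fixed?). *For fixed $p$ and $\eta$, the function $F$ is an ordinary expected cost once the state records the time and the running costs. Hence Assumption 3.1 holds for any policy class that is gradient dominated uniformly over such costs. For example, if the hyperpolicy mixes finitely many policies with weights $v$, then $F$ is affine, and (3) holds with $\psi=1$, $\alpha=1/\sqrt2$ and $\beta=0$.*

*Joint domination in $(v,\eta)$ fails even in this example. Let $v\in[0,1]$ be the probability of cost 1 rather than 0, and take MV with $\kappa=2$. Then $J_0(v,\eta)=(3-4\eta)v+2\eta^2$. Projected gradient descent in $(v,\eta)$ never leaves $(1,1)$, where $R_0=1$, although $R_0(0)=0$.*

**Assumption 3.2** (Regularity). *There is $L>0$ such that $\nabla_vJ_i(\cdot,\eta)$ is $L$-Lipschitz on $\mathcal V$ for all $i$ and $\eta\in H_i$.*

**Assumption 3.3** (Bounded Estimator Variance). *An oracle call at $v\in\mathcal V$ uses fresh randomness and returns unbiased estimates of $J_i(v,\eta)$ and $\nabla_vJ_i(v,\eta)$ for all $i$ and $\eta\in H_i$. Each estimate has mean squared error at most $\sigma^2$.*

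One trajectory implements one call. The value estimate is $f_i(C_i(\tau),\eta)$, and the gradient estimate is this number times the score of the policy or hyperpolicy. We call the oracle *exact* if $\sigma=0$.

### 3.3 Convergence Analysis

The cost of the search depends on the set of nearly optimal auxiliary variables,
$$\mathcal X(t):=\{\eta\in H:\ \text{some }v\in\mathcal V\text{ has }J_i(v,\eta_i)\le b_i+B+t\text{ for all }i\in[\![0,U]\!]\}.$$
Let $N_s$ be the number of level-$s$ cells whose lower corner lies in $\mathcal X(5\Delta_s)$. Adapting Munos (2011), we say that the problem has *near-optimality dimension $d\ge0$ with constant $C_*$* if $N_s\le C_*4^{ds}$ for all $s\le S$.

This always holds with $d=\nu$ and $C_*=1$. It holds with $d=0$ when $\mathcal X(t)$ is covered by a bounded number of boxes with sides $\mathcal O(t^{1/r_i})$.

**Theorem 3.1** (Objective Gap and Constraint Violation). *Let $\delta\in(0,1)$. Under Assumptions 3.1–3.3, the following holds with probability at least $1-\delta$. Whenever `F-PG` selects a cell of level $s$, the last iterate of that cell is a $(5\Delta_s+B)$-solution, and its lower corner lies in $\mathcal X(5\Delta_s)$. The method stops at level $S$ and returns an $(\epsilon+B)$-solution.*

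**Theorem 3.2** (Complexity). *Suppose also that the problem has near-optimality dimension $d$ with constant $C_*$. On the same event, the number of oracle calls is:*

- *$\mathcal O(\log\epsilon^{-1})$ if the oracle is exact, $\psi=2$ and $d=0$;*
- *$\mathcal O(\epsilon^{1-2/\psi-d})$ if the oracle is exact, in all other cases;*
- *$\mathcal O\big((\epsilon^{-2}+\epsilon^{1-4/\psi-d})\,S^3\log\frac{U+1}{\epsilon\delta}\big)$ if values and gradients are estimated.*

*The bounds are for $\epsilon\to0$, with hidden constants that depend only on $\psi,\alpha,L,\sigma,\Delta_0,\nu,d$ and $C_*$.*

| | Criteria | Saddle point | Exact | Estimated |
|---|---|---|---|---|
| `C-PG` | expected cost | needed | $\epsilon^{-2/\psi}$ | $\epsilon^{-2-4/\psi}$ |
| `F-PG` | expected cost, chance | not needed | $\epsilon^{1-2/\psi}$ | $\epsilon^{-2}+\epsilon^{1-4/\psi}$ |
| `F-PG` | all four | not needed | $\epsilon^{1-2/\psi-d}$ | $\epsilon^{-2}+\epsilon^{1-4/\psi-d}$ |
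| Lower bound | all four | – | $\epsilon^{1-2/\psi-d}$ | $\epsilon^{-2}+\epsilon^{1-4/\psi-d}$ |

Table 1: Number of oracle calls, up to logarithms.

We add four observations. First, the bounds are dimension-free. For fixed $\nu$, they are logarithmic in the number of constraints.

Second, the term $\epsilon^{-2}$ is not multiplied by the number of cells. For $\psi>4/3$ and $d>0$, the total is therefore polynomially smaller than the cost of solving one risk-neutral constrained problem per cell. For $\psi=2$, one CVaR criterion or two MV criteria leave the rate at $\widetilde{\mathcal O}(\epsilon^{-2})$.

Third, the risks are bounded, so $\delta=\epsilon$ gives an expected gap and violation of at most $B+\mathcal O(\epsilon)$.

Fourth, the output is one (hyper)policy, with no averaging or random selection. For $\nu>0$, it is the last iterate of the branch selected last. For $\nu=0$, there is only one branch, and every iterate of level $s$ is a $(26\Delta_s+B)$-solution.

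The improvement also holds under hypotheses of the form used for `C-PG`.

**Corollary 3.3** (Unnormalized Lagrangian). *Let all criteria be expected costs. Suppose that $\mathcal L_0(v,\lambda)=J_0(v)+\sum_{i=1}^U\lambda_i(J_i(v)-b_i)$ has a saddle point $(v^*,\lambda^*)$, and let $\Lambda\ge1+\|\lambda^*\|_1$. In place of Assumptions 3.1–3.3, suppose that the functions $\mathcal L_0(\cdot,\lambda)$ with $\lambda\ge0$ and $\|\lambda\|_1\le\Lambda$ are $L$-smooth and satisfy (3). Suppose also that their gradients and the constraint values have unbiased estimates with bounded variance. Then, with probability at least $1-\delta$, a variant of `F-PG` returns an $(\epsilon+B)$-solution within the bounds of Theorem 3.2 for $d=0$.*

## 4 A Matching Lower Bound

One may ask whether the work done in one cell could be reused in the others. In the worst case, the gradient work cannot. We consider randomized algorithms that know $\mathcal V$, $b_1,\dots,b_U$ and all constants, and that learn about the CMDP only through the oracle.

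**Theorem 4.1** (Lower Bound). *Fix $\psi\in[1,2]$, $U\ge1$, criteria for the indices $0,\dots,U$ (with chance thresholds in $(0,1]$), and $d\in[0,\nu]$. There are intervals $H_i$ and constants $\alpha,L,\sigma,\Delta_0,C_*,c_0>0$ for which the following holds for all small $\epsilon$. Consider the problems that satisfy Assumptions 3.1–3.3 and have near-optimality dimension $d$ with these constants, and that have $B\le\epsilon$. If an algorithm makes at most $N$ calls and returns an $(\epsilon+B)$-solution with probability at least $2/3$ on each of them, then*
$$N\ge c_0\big(\epsilon^{-2}+\epsilon^{1-4/\psi-d}\big).$$
*For exact oracles, $N\ge c_0\,\epsilon^{1-2/\psi-d}$. If $\psi=1$ or $d=0$, both bounds hold already for problems with $\beta=0$.*

The proof builds about $\epsilon^{-d}$ cost distributions that have equal risks but different optimal auxiliary variables. It attaches a hidden optimization problem to each of them. Mixing the distributions raises the risk, so the hidden problems have to be solved separately.

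## 5 Conclusions

We determined, up to logarithms, the dependence on $\epsilon$ of the first-order complexity of risk-constrained policy optimization under weak gradient domination. No duality assumption is needed.

The results have three limits. The method takes $\psi,\alpha,\beta,L$ and $\sigma$ as inputs, and it solves a convex subproblem at every step. For $\psi>1$ and $d>0$, the hard instances have $B=\epsilon$, so we do not prove tightness for the subclass $\beta=0$ in that regime. Finally, the lower bound concerns the oracle of Assumption 3.3, and it does not restrict methods that use importance weights or Hessians.

# Appendix

## A Pseudo-code

The parameters of level $s\in[\![S]\!]$ are
$$g_s=(\alpha\Delta_s)^{1/\psi},\quad n_s=\Big\lceil\frac{84L\Delta_s}{g_s^2}\Big\rceil,\quad K_s=42n_s,\quad\zeta_s=\frac{\Delta_s}{n_sg_s},\quad e_k=25\Delta_s-\frac{kg_s\zeta_s}2.$$
They satisfy
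$$g_s\zeta_s\le\Delta_s,\qquad L\zeta_s\le g_s/84,\qquad K_sg_s\zeta_s=42\Delta_s,\qquad e_{K_s}=4\Delta_s. \tag{4}$$
Let $\mathcal T$ be the set of all tests of all cells up to level $S$. Then $|\mathcal T|\le(U+1)(4^S+1)$.

**Algorithm 1: F-PG.**

1. Set $v_H=v_0$. For every $a\in\mathcal T$, compute an estimate $Y_H(a)$ of $F_a(v_0)$ with accuracy $\Delta_S/4$. Initialize the list of open cells to $\{H\}$.
2. *Select* the open cell $P$ with the smallest key and remove it from the list. If its level is $S$, return $v_P$.
3. For each child $Q$ of $P$, with level $s$, do the following.
   - (a) Set $v^0=v_P$ and $y_a^0=Y_P(a)$ for $a\in\mathcal T(Q)$.
   - (b) For $k=0,\dots,K_s-1$, estimate $\nabla F_a(v^k)$ with accuracy $g_s/168$ for all $a\in\mathcal T(Q)$, and apply update (2). If (2) is infeasible, drop $Q$ and go to the next child.
   - (c) Set $v_Q=v^{K_s}$ and $\mathrm{key}(Q)=\max_{a\text{ objective}}y_a^{K_s}-4\Delta_s$.
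   - (d) For every $a\in\mathcal T$, estimate $F_a(v_Q)-F_a(v_P)$ with accuracy $\Delta_S/(4S)$, and add the estimate to $Y_P(a)$ to obtain $Y_Q(a)$. Add $Q$ to the list.
4. If the list is empty, return $v_0$. Otherwise go to step 2.

Every estimate uses Lemma D.1 with failure probability
$$\delta':=\frac{\delta}{|\mathcal T|\big(1+\sum_{s=1}^S4^{\nu s}(K_s+1)\big)}.$$
The same calls serve all tests. With an exact oracle, one call replaces each batch, and $Y_Q$ is read from one call at $v_Q$.

## B Related Works

**Last-Iterate Guarantees for CRL.** The closest work is Montenegro et al. (2024), whose setting we adopt. Mondal and Aggarwal (2026) assume Slater's condition and Fisher non-degeneracy. They obtain error $\mathcal O(\epsilon+\epsilon_{\rm bias}^{1/6})$ from $\widetilde{\mathcal O}(\epsilon^{-2}\min\{\epsilon^{-2},\epsilon_{\rm bias}^{-1/3}\})$ samples, where $\epsilon_{\rm bias}$ is the approximation error. Lu et al. (2026) need $\widetilde{\mathcal O}(\epsilon^{-3.5})$ gradient evaluations for log-linear policies, under Slater's condition and without coverage assumptions. Wolf et al. (2026) need $\widetilde{\mathcal O}(\epsilon^{-6})$ samples for constrained exploration under strong duality. The structural assumptions of these three works differ from ours.

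**Gradient Domination and Hidden Convexity.** Without constraints, the rate $\epsilon^{1-4/\psi}$ is due to Fatkhullin et al. (2022), and Masiha et al. (2026) prove that it is optimal. The new part of Theorem 4.1 is that this cost multiplies with $\epsilon^{-d}$. For smooth constrained problems with hidden convexity and exact gradients, Fatkhullin et al. (2025) obtain $\widetilde{\mathcal O}(\epsilon^{-1})$ given the optimal value, a Slater margin or a bound on the multiplier.

**Risk-Constrained Reinforcement Learning.** Chow et al. (2017) prove asymptotic convergence to local optima. Lee et al. (2025) analyze per-stage risk constraints under a constraint qualification. Searching over the auxiliary variable is a known device. Wang et al. (2025) use it for a risk objective, and Vavasis (1992) uses $\epsilon^{-1/2}$ grid points per concave direction in quadratic programming.

**Tools.** Linearized constraints within a trust region appear in Achiam et al. (2017), and related linearizations in Vladarean et al. (2023). The shrinking bound on infeasibility comes from Gould and Toint (2010). Optimistic refinement of cells follows Munos (2011). Step 3(d) combines the random-point estimator of Shen et al. (2019) with multilevel telescoping (Giles, 2008). The lower bound uses probabilistic zero-chains (Arjevani et al., 2023).

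## C On the Risk Measures

For CVaR, $J_i(v,\cdot)$ is $(1-\vartheta_i)^{-1}$-Lipschitz. For MV,
$$J_i(v,\eta)=R_i(v)+\kappa_i(\eta-\mathbb E_vC_i)^2. \tag{5}$$
Fix $\eta^*\in H$ with $J_i(v^*,\eta_i^*)=R_i(v^*)$ for all $i$. Fix also nested cells $H=Q_0^*\supseteq\dots\supseteq Q_S^*$, one per level, that contain $\eta^*$.

**Lemma C.1** (Tests). *Let $s\in[\![S]\!]$.*

*(i) If $Q$ is a level-$s$ child of $P$ and $F_a(v)\le z_a+t$ for all $a\in\mathcal T(P)$, then $F_a(v)\le z_a+t+\Delta_{s-1}$ for all $a\in\mathcal T(Q)$.*

*(ii) Let $p$ be a probability vector on $\mathcal T(Q_s^*)$, and let $F_p=\sum_ap_aF_a$. Under Assumption 3.1, $F_p(v)\ge\langle p,z\rangle+2\Delta_s$ implies $G_{F_p}(v)\ge g_s$.*

*Proof.* (i) For CVaR, the left endpoint moves by at most $4^{1-s}|H_i|$, so the value changes by at most $\Delta_{s-1}$. For MV, (5) is convex in $\eta$, so its value on the parent's side is at most the larger of the two endpoint values. The other tests do not change.

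(ii) The Lipschitz bound and (5) give $F_a(v^*)\le b_i+\Delta_s$ for every $a=(i,\eta)\in\mathcal T(Q_s^*)$. Hence $\inf F_p\le\langle p,z\rangle-B+\Delta_s$.

For MV, $J_i(v,\eta)-\kappa_i\eta^2$ is affine in $\eta$. A convex combination of the two endpoint tests therefore equals $J_i(\cdot,\bar\eta)$ plus a constant, for some $\bar\eta\in H_i$. So $F_p$ differs by a constant from a function covered by Assumption 3.1. It follows that
$$G_{F_p}(v)^\psi\ge\alpha\big(F_p(v)-\langle p,z\rangle+B-\Delta_s\big)-\beta\ge\alpha\Delta_s.\qquad\square$$

The next lemma provides the cost distributions for the lower bound.

**Lemma C.2** (Distributions of Equal Risk). *For each $i$ there are intervals $W_i\subseteq H_i$, a number $\bar b_i$, distributions $(P_i^\mu)_{\mu\in W_i}$ on $[0,1]$, a signed measure $\Sigma_i$ and a function $\omega_i$, and there are constants $c,\bar q>0$, with the following properties.*

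*(i) For every finite probability vector $x$, all $\mu_j\in W_i$ and all $|q|\le\bar q$, the measure $\sum_jx_jP_i^{\mu_j}+q\Sigma_i$ is a probability distribution. Under it, $\mathbb Ef_i(C,\cdot)$ has a minimizer in $H_i$, and*
$$\mathbb Ef_i(C,\eta)=\bar b_i+\sum_jx_j\,\omega_i(\eta-\mu_j)+q\qquad\text{for }\eta\in H_i. \tag{6}$$

*(ii) If $i\notin I$, then $\omega_i\equiv0$. If $i\in I$, then $|W_i|>0$, $\omega_i(0)=0$ and $\omega_i(t)\ge c|t|^{r_i}$.*

*Proof.* We omit the index $i$ and write $\delta_t$ for a point mass.

*Expected cost and chance.* Take $W=\{0\}$, $P^0=(\delta_0+\delta_1)/2$, $\Sigma=\delta_1-\delta_0$ and $\bar b=1/2$.

*MV.* Take $H=[0,1]$. Let $P^\mu$ be the unique signed measure on $\{0,\frac12,1\}$ with mass 1, mean $\mu$ and variance $\frac16-(\mu-\frac12)/\kappa$. It is uniform at $\mu=\frac12$, so its masses are at least $\frac14$ on a small interval $W$ around $\frac12$. The measure $\Sigma=\frac2\kappa(\delta_0-2\delta_{1/2}+\delta_1)$ has mass 0, mean 0 and second moment $1/\kappa$. Thus (6) holds with $\bar b=\frac12+\frac\kappa6$ and $\omega(t)=\kappa t^2$. The minimizer is the mean, which lies in $H$.

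*CVaR.* Take $H=[0,\frac12]$, $W=[0,\frac18]$, $\Sigma=2(1-\vartheta)(\delta_1-\delta_{1/2})$ and
$$P^\mu=\tfrac{1+\vartheta}2\,\delta_\mu+\tfrac{1-\vartheta}2\big[(\tfrac12+2\mu)\delta_{1/2}+(\tfrac12-2\mu)\delta_1\big].$$
Substitution gives (6) with $\bar b=\frac38$ and $\omega(t)=\frac12t^++\frac\vartheta{1-\vartheta}(-t)^+$. The mass above $\frac18$ is less than $1-\vartheta$, so $\mathbb Ef(C,\cdot)$ increases beyond $\frac18$. It decreases below 0, so it has a minimizer in $H$.

In each case, the masses of $P^\mu$ on the support of $\Sigma$ are bounded away from zero. This yields $\bar q$. $\square$

## D Estimators

The first estimator is due to Nemirovski and Yudin (1983).

**Lemma D.1** (Robust Mean). *Let $X$ be a random vector with $\mathbb E\|X-\mathbb EX\|^2\le V$, and let $\delta'\le1/2$. From $\mathcal O((1+V/t^2)\log(1/\delta'))$ independent copies, one can compute a point that is within $t$ of $\mathbb EX$ with probability at least $1-\delta'$.*

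*Proof.* Form $\lceil18\log(1/\delta')\rceil$ averages of $1+\lfloor27V/t^2\rfloor$ copies each. By Chebyshev's inequality, each average is within $t/3$ of $\mathbb EX$ with probability at least $2/3$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\delta'$. Return an average that is within $2t/3$ of more than half of the averages. On that event such an average exists, and it is within $t$ of $\mathbb EX$ because two majorities intersect. $\square$

**Lemma D.2** (Increments). *Let $v,v+u\in\mathcal V$, and let $t$ be uniform on $[0,1]$. Let $X$ be the inner product of $u$ with the oracle's estimate of $\nabla F_a(v+tu)$. Then $\mathbb EX=F_a(v+u)-F_a(v)$ and $\mathrm{Var}\,X\le\|u\|^2(\sigma^2+L^2\|u\|^2)$.*

*Proof.* The mean follows from the fundamental theorem of calculus. Given $t$, the variance is at most $\sigma^2\|u\|^2$, and the conditional mean is within $L\|u\|^2$ of $\langle\nabla F_a(v),u\rangle$. The law of total variance gives the bound. $\square$

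Step 3(d) applies Lemma D.1 to this variable.

## E Proofs

### E.1 Upper Bounds

Let $\mathcal E$ be the event that every estimate meets its accuracy. The denominator of $\delta'$ bounds the number of estimates, and each fails with conditional probability at most $\delta'$. Hence $\mathbb P(\mathcal E)\ge1-\delta$. We work on $\mathcal E$.

**Lemma E.1** (Tracking). *In every level-$s$ cell that is processed, for every test $a$ of the cell and every $w\in\mathcal V$ with $\|w-v^k\|\le\zeta_s$,*
$$\big|(m_a(w)-y_a^k)-(F_a(w)-F_a(v^k))\big|\le g_s\zeta_s/84. \tag{7}$$
*Moreover, $|y_a^k-F_a(v^k)|\le\Delta_s$ for every iterate $k\le K_s$ that is reached.*

*Proof.* By smoothness, the left side of (7) is at most $g_s\zeta_s/168+L\zeta_s^2/2$. Then (4) gives (7).

Every stored value $Y_P(a)$ has error at most $\Delta_S/4+S\cdot\Delta_S/(4S)\le\Delta_s/2$. By (7) and (4), the updates add at most $K_sg_s\zeta_s/84=\Delta_s/2$. $\square$

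The next lemma replaces strong duality. It applies the minimax theorem only to the linear model.

**Lemma E.2** (One Step). *Suppose that $Q_s^*$ is being processed, $k<K_s$, and $y_a^k\le z_a+e_k$ for all $a\in\mathcal T(Q_s^*)$. Then (2) is feasible, and $y_a^{k+1}\le z_a+e_{k+1}$ for all $a\in\mathcal T(Q_s^*)$.*

*Proof.* We omit the subscript $s$. Let $\mathcal W=\{w\in\mathcal V:\|w-v^k\|\le\zeta\}$. We claim that, for every probability vector $p$ on the tests,
$$\min_{w\in\mathcal W}\langle p,m(w)-z\rangle\le e_{k+1}. \tag{8}$$
If $\langle p,y^k-z\rangle\le e_{k+1}$, take $w=v^k$. Otherwise, Lemma E.1 and (4) give
$$F_p(v^k)-g\zeta\ge\langle p,z\rangle+e_{k+1}-2\Delta\ge\langle p,z\rangle+2\Delta.$$
By Lemma C.1(ii), the slope of $F_p$ is at least $g$ wherever $F_p>F_p(v^k)-g\zeta$. Lemma F.1 then gives $w\in\mathcal W$ with $F_p(w)\le F_p(v^k)-g\zeta$. By (7),
$$\langle p,m(w)-z\rangle\le e_k-g\zeta+g\zeta/84\le e_{k+1}.$$
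This proves (8).

The function in (8) is affine in each of $p$ and $w$, and both range over compact convex sets. By the minimax theorem, a single $w\in\mathcal W$ satisfies $m_a(w)\le z_a+e_{k+1}$ for all $a$. This point is feasible for (2), and its objective value is at most $b_0+B+e_{k+1}$. The minimizer $v^{k+1}$ therefore has both properties. $\square$

**Proof of Theorem 3.1.**

*Part I: the cells $Q_s^*$ survive.* We show by induction on $s$ that, if $Q_s^*$ is processed, it is not dropped and
$$F_a(v_{Q_s^*})\le z_a+5\Delta_s\qquad\text{for all }a\in\mathcal T(Q_s^*). \tag{9}$$
For $s=0$, this follows from the choice of $\Delta_0$. Suppose that it holds for $s-1$. Lemma C.1(i) gives $F_a(v^0)\le z_a+6\Delta_{s-1}=z_a+24\Delta_s$. By Lemma E.1, $y_a^0\le z_a+e_0$.

Lemma E.2 now shows that all $K_s$ subproblems are feasible and that $y_a^k\le z_a+e_k$ for all $k$. In particular, $y_a^{K_s}\le z_a+4\Delta_s$. This gives $\mathrm{key}(Q_s^*)\le b_0+B$, and Lemma E.1 gives (9). It also gives $F_a(v^k)\le z_a+26\Delta_s$ for every $k$, as claimed in Section 3.3.

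*Part II: selected cells are nearly optimal.* By Part I, some $Q_s^*$ is open at every selection. The list is therefore never empty at step 4. Since the tree is finite, the method stops at level $S$.

The statement for the root follows from the choice of $\Delta_0$. Any later selected cell $P$, of level $s$, has $\mathrm{key}(P)\le b_0+B$. Its objective tests thus satisfy $y_a^{K_s}\le z_a+4\Delta_s$. Its constraint tests satisfy the same bound by (2). Lemma E.1 gives $F_a(v_P)\le z_a+5\Delta_s$ for all $a\in\mathcal T(P)$.

The tests include every coordinate of the lower corner of $P$, so that corner lies in $\mathcal X(5\Delta_s)$. Since $R_i\le J_i(\cdot,\eta)$, the point $v_P$ is a $(5\Delta_s+B)$-solution. Finally, $5\Delta_S\le\epsilon$. $\square$

**Proof of Theorem 3.2.** By Theorem 3.1, at most $4^\nu N_{s-1}=\mathcal O(\Delta_s^{-d})$ cells of level $s$ are processed. In each of them,
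$$K_s=\mathcal O(\Delta_s^{1-2/\psi}),\qquad\|v_Q-v_P\|\le D_s:=K_s\zeta_s=42\,\alpha^{-1/\psi}\Delta_s^{1-1/\psi}.$$

*Exact oracle.* The number of calls is $\mathcal O(\sum_{s\le S}\Delta_s^{1-2/\psi-d})$. The exponent is zero if $\psi=2$ and $d=0$, and then the sum is $\mathcal O(S)$. Otherwise the exponent is negative, and the last term dominates.

*Estimated oracle.* By Lemmas D.1 and D.2, the number of calls is at most a constant times
$$\log\frac1{\delta'}\Bigg[1+\frac{\sigma^2}{\epsilon^2}+4^\nu\sum_{s=1}^SN_{s-1}\bigg(K_s\Big(1+\frac{\sigma^2}{g_s^2}\Big)+\frac{S^2D_s^2(\sigma^2+L^2D_s^2)}{\epsilon^2}\bigg)\Bigg].$$
The gradient terms add up to $\mathcal O(\sum_s\Delta_s^{1-4/\psi-d})=\mathcal O(\epsilon^{1-4/\psi-d})$. Since $D_s=\mathcal O(1)$, the increment terms add up to
$$\mathcal O\Big(S^2\epsilon^{-2}\sum_{s=1}^S\Delta_s^{2-2/\psi-d}\Big)=\mathcal O\big(S^3(\epsilon^{-2}+\epsilon^{-2/\psi-d})\big),$$
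because the summand is monotone in $s$. To conclude, note that $2/\psi\le4/\psi-1$ and $\log(1/\delta')=\mathcal O(\log\frac{U+1}{\epsilon\delta})$. $\square$

**Proof of Corollary 3.3.** Run `F-PG` with one cell per level, no constraint tests, and the objective tests
$$F_0=J_0,\qquad F_i=J_0+\Lambda(J_i-b_i),\quad i\in[\![U]\!].$$
Set $z_a=b_0+B$ for every test, and take $\Delta_0=(1+\Lambda)J_{\max}$. The value $J_0(v_0)$ shifts all running values equally, so it need not be estimated.

Each $F_p$ equals $\mathcal L_0(\cdot,\lambda)$ for some $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$, and $F_p(v^*)\le b_0$. Hence Lemma C.1(ii) holds, and Lemma C.1(i) is trivial. The proofs above use the structure of the tests only through that lemma. They show that the output $v$ satisfies
$$J_0(v)+\Lambda w\le b_0+B+\epsilon,\qquad w:=\max_{i\in[\![U]\!]}(J_i(v)-b_i)^+.$$
The saddle point gives $b_0\le J_0(v)+\|\lambda^*\|_1w$. Together, the two inequalities yield $J_0(v)\le b_0+B+\epsilon$ and $w\le B+\epsilon$. $\square$

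### E.2 Proof of Theorem 4.1

Each instance is an undiscounted CMDP in which the parameter $v$ is played as an action. The environment then moves to a terminal state that carries independent costs $C_0,\dots,C_U$, with laws taken from Lemma C.2. Parts I–V prove the terms that depend on $\psi$ and $d$. Part VI proves the term $\epsilon^{-2}$. The costs lie in $[0,1]$, so one constant $\Delta_0$ serves all instances. For the other constants, we take the less restrictive of the values in the two constructions.

**Part I: construction.** Set
$$\Delta=4\epsilon\le1,\qquad g=\Delta^{1/\psi},\qquad T=\lceil\Delta/g^2\rceil.$$
Then $g^2\le\Delta$ and $g^2/2\le\Delta/T\le g^2$.

If $\nu>0$, let $\theta=d/\nu$. For each $i\in I$, place $\lceil c'\Delta^{-\theta/r_i}\rceil$ equally spaced points in $W_i$, with spacing
$$w_i=2\big(32(U+1)\Delta/c\big)^{1/r_i}.$$
They fit if the constant $c'\le1$ is small enough. For $i\notin I$, use the single point 0. Let $\mu_1,\dots,\mu_M$ be the product grid. Then $M=\Omega(\Delta^{-d})$, and $M=1$ if $d=0$.

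Let $x$ be a probability vector on $[\![M]\!]$. For $j\in[\![M]\!]$ and $t\in[\![2T]\!]$, let $y^{j,t}$ be a probability vector on $[\![n]\!]$, where $n$ is chosen in Part V. The parameter is $v=(\frac\Delta g x,\,gy)$, and $\mathcal V$ is the set of all such vectors.

The hidden data are an index $j^*\in[\![M]\!]$ and labels $\iota_{j,t}\in[\![n]\!]$, all uniform and independent. Let $u_{j,t}$ be coordinate $\iota_{j,t}$ of $y^{j,t}$, and let $u_{j,0}=1$. Put $T_{j^*}=2T$ and $T_j=T$ for $j\ne j^*$.

Let $\phi(u)=((2u-1)^+)^2$. On $[0,1]$, we have $0\le\phi\le1$, $0\le\phi'\le4$ and $(\phi')^2=16\phi$, and $\phi'$ is 8-Lipschitz. Define
$$h_j(y)=\frac1T\sum_{t=1}^{T_j}\phi(u_{j,t-1})\,u_{j,t},\qquad q(v)=\Delta\Big[16(\|x\|^2-1)-\sum_j\phi(x_j)h_j(y)\Big].$$
At most one $j$ has $x_j>1/2$, and we call it *active*. Only the active index contributes to the last sum or to its gradient. In particular, $|q|\le18\Delta\le\bar q$ for small $\epsilon$.

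Give $C_i$ the law $\sum_jx_jP_i^{\mu_{j,i}}+q(v)\Sigma_i$, and set $b_i=\bar b_i-2\Delta$ for $i\ge1$. By (6), each $J_i(\cdot,\eta)$ equals $q$ plus a known affine function of $x$.

Consider the point with $x_{j^*}=1$ and all $u_{j^*,t}=1$. It has $R_i=\bar b_i-2\Delta$ for every $i$, so it is feasible. By compactness, (1) has a solution, and $b_0\le\bar b_0-2\Delta$.

**Part II: smoothness and near-optimality dimension.** The function $q$ is continuously differentiable and piecewise polynomial, and its Hessian is block diagonal in $j$. In the variable $v$, the norms of the $xx$, $yy$ and $xy$ parts of a block are at most
$$\frac{48g^2}\Delta\le48,\qquad\frac{16\Delta}{Tg^2}\le16,\qquad\frac{4\cdot5\sqrt{2T}}T\le29,$$
respectively. So Assumption 3.2 holds with $L=100$.

Let $s\le S$ and $\eta\in\mathcal X(5\Delta_s)$. We have $\Delta\le80\Delta_s$, $B\le\epsilon$ and $q\ge-18\Delta$. Hence (6) gives $\min_j\omega_i(\eta_i-\mu_{j,i})=\mathcal O(\Delta_s)$ for every $i\in I$.

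Thus $\eta_i$ is within $\mathcal O(\Delta_s^{1/r_i})$ of a fixed interval of length $\mathcal O(\Delta_s^{(1-\theta)/r_i})$. The level-$s$ corners have spacing $\Theta(\Delta_s^{1/r_i})$ in coordinate $i$. It follows that $N_s=\mathcal O(\prod_{i\in I}4^{s\theta/r_i})=\mathcal O(4^{ds})$.

**Part III: gradient domination.** Let $F$ be $q$ plus any affine function of $x$, and put $\gamma=G_F(v)/g$. The definition of the slope gives, for all admissible $x'$ and $y'$,
$$\langle\nabla_xF,x-x'\rangle\le\Delta\gamma\|x-x'\|,\qquad\langle\nabla_yF,y-y'\rangle\le g^2\gamma\|y-y'\|. \tag{10}$$
Write $F/\Delta=E(x)+\Gamma(x,y)$, where
$$\Gamma=\sum_j\phi(x_j)\,(T_j/T-h_j)\ge0.$$
Up to an affine function, $E(x)=16\|x\|^2-\sum_j(T_j/T)\phi(x_j)$. So $E$ is 16-strongly convex. Also $\|\nabla_x\Gamma\|^2\le32\Gamma$, because $(\phi')^2=16\phi$ and $0\le T_j/T-h_j\le2$.

Let $x'$ minimize $E$, and let $\varrho=\|x-x'\|\le\sqrt2$. Strong convexity and (10) give
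$$E(x)-E(x')\le(\gamma\varrho-4\varrho^2)+(\sqrt{32\Gamma}\,\varrho-4\varrho^2)\le\min\{\sqrt2\gamma,\gamma^2/16\}+2\Gamma.$$
The minimum is at most $2\gamma^\psi$, and $\inf F\ge\Delta E(x')$. Therefore
$$F(v)-\inf F\le\Delta(2\gamma^\psi+3\Gamma). \tag{11}$$

Suppose that $\Gamma>0$. Then there are an active $j$ and a first $t\le T_j$ with $u:=u_{j,t}<1$. Obtain $y'$ from $y$ by moving $y^{j,t}$ to the vertex $\iota_{j,t}$. Then $\|y-y'\|\le\sqrt2(1-u)$. Since $\phi(u_{j,t-1})=1$ and $\phi'\ge0$,
$$\langle\nabla_yF,y-y'\rangle\ge\frac\Delta T\phi(x_j)(1-u)\ge\frac{g^2}2\phi(x_j)(1-u).$$
By (10), $\phi(x_j)\le3\gamma$, and so $3\Gamma\le18\gamma$.

If $\gamma\le1/72$, then $18\gamma\le1/4$. Otherwise $18\gamma\le1296\gamma^\psi$. Since $\Delta\gamma^\psi=G_F(v)^\psi$, inequality (11) becomes
$$F(v)-\inf F\le1300\,G_F(v)^\psi+\epsilon.$$
This is Assumption 3.1 with $\alpha=1/1300$ and $B=\epsilon$.

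If $\psi=1$, the bound $18\gamma\le1296\gamma^\psi$ always holds. If $M=1$, then $\phi(x_1)=1$, so $\Gamma>0$ forces $\gamma\ge1/3$. In both cases we may take $\beta=0$.

**Part IV: a solution must reach far into chain $j^*$.** Fix $v$, and choose $\eta\in H$ with $J_i(v,\eta_i)=R_i(v)$ for all $i$. At most one grid point satisfies $|\eta_i-\mu_{j,i}|<w_i/2$ for all $i\in I$. Every other grid point has $\sum_i\omega_i(\eta_i-\mu_{j,i})\ge32(U+1)\Delta$. Hence
$$\frac1{U+1}\sum_{i=0}^U(R_i(v)-\bar b_i)\ge32\Delta\big(1-\max_jx_j\big)+q(v)\ge-\Delta\sum_j\phi(x_j)h_j(y),$$
where the last step uses $\|x\|^2\ge2\max_jx_j-1$.

If $v$ is a $2\epsilon$-solution, the left side is at most $-3\Delta/2$. Since $h_j\le1$ for $j\ne j^*$, this forces $h_{j^*}>1$. So every $2\epsilon$-solution satisfies
$$u_{j^*,t}>1/2\quad\text{for some }t\ge T. \tag{12}$$

**Part V: the oracle.** Let $\rho=g^2$ in the estimated case and $\rho=1$ in the exact case. Each call draws $\xi\sim\mathrm{Bernoulli}(\rho)$.

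If $j$ is active, let $t$ be the largest index in $[\![0,T_j]\!]$ with $u_{j,t}>1/2$. The summands of $h_j$ beyond index $t+1$ vanish, together with their gradients. If $t<T_j$, the oracle multiplies the value and gradient of the term
$$-\frac\Delta T\,\phi(x_j)\,\phi(u_{j,t})\,u_{j,t+1}$$
by $\xi/\rho$. It reports everything else exactly. This term has absolute value at most $g^2$, and its gradient in $v$ has squared norm at most $33g^2$. So Assumption 3.3 holds with $\sigma^2=33$ if $\rho=g^2$, and the oracle is exact if $\rho=1$.

Suppose that the algorithm makes at most $N=\lfloor MT/(4\rho)\rfloor$ calls, and take $n=8MT(N+1)$. We couple its run with a *simulated* run that uses the same labels and the same randomness.

The simulation keeps counters $k_j$, initially zero, and regards the labels $\iota_{j,t}$ with $t\le k_j$ as revealed. A query with no active index is answered exactly. On a query with active index $j$, the simulation proceeds as follows.

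1. It takes $t$ to be the largest index in $[\![0,k_j]\!]$ with $u_{j,t}>1/2$.
2. If $\xi=1$ and $k_j<T$, it increases $k_j$ by one.
3. It answers by the rule above, with this $t$ and with $T_j=T$, omitting the summands beyond index $t+1$.

These answers use only revealed labels. Hence the simulated run is independent of $j^*$, and the unrevealed labels remain uniform given the past.

Call a query, or the output, *lucky* if $u_{j,t}>1/2$ for some unrevealed label. Each of the $2MT$ blocks has at most one coordinate above $1/2$. The simulated run therefore contains a lucky point with probability at most $2MT(N+1)/n=1/4$.

The expected number of counters that reach $T$ is at most $N\rho/T\le M/4$. By independence, $k_{j^*}$ reaches $T$ with probability at most $1/4$.

With probability at least $1/2$, neither event occurs. By induction over the calls, the real and simulated runs then coincide, and the output violates (12). So, for some value of the hidden data, the algorithm succeeds with probability at most $1/2$.

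Success with probability $2/3$ thus requires more than $MT/(4\rho)$ calls. This is $\Omega(\epsilon^{1-4/\psi-d})$ in the estimated case and $\Omega(\epsilon^{1-2/\psi-d})$ in the exact case.

**Part VI: the term $\epsilon^{-2}$.** Let $\mathcal V=[-\frac12,\frac12]$ and $c_1=\bar q/3$, and let $\chi\in\{0,3\epsilon\}$ be hidden. Define
$$q_0(v)=c_1(v-1)^2,\qquad q_i(v)=c_1(v+1)^2+\chi\quad(i\ge1).$$
Fix $\mu_i\in W_i$. Give $C_i$ the law $P_i^{\mu_i}+q_i(v)\Sigma_i$, so that $R_i=\bar b_i+q_i$. Set $b_i=\bar b_i+c_1$ for $i\ge1$.

Each function $F$ in Assumption 3.1 is $c_1v^2$ plus an affine function. It is smooth and satisfies $F-\inf F\le\min\{G_F,G_F^2/(4c_1)\}$. So (3) holds with $\beta=0$.

For small $\epsilon$, the constraints are tight at $v^*$. Also $-q_0'$ and $q_1'$ lie in $[c_1,3c_1]$. If $v$ witnesses $\eta\in\mathcal X(t)$, then $|v-v^*|\le t/c_1$, and so $\omega_i(\eta_i-\mu_i)\le4t$ for all $i$. The near-optimality dimension is therefore 0.

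An $\epsilon$-solution satisfies $v\ge-\epsilon/(2c_1)$ if $\chi=0$, and $v\le-\epsilon/c_1$ if $\chi=3\epsilon$. These two sets are disjoint.

Let the oracle add one standard Gaussian variable to all constraint values and be exact otherwise. After $N$ calls, the two laws of the transcript have Kullback–Leibler divergence at most $9N\epsilon^2/2$. Success with probability $2/3$ in both cases requires total variation distance at least $1/3$. Pinsker's inequality then gives $N\ge4/(81\epsilon^2)$.

The maximum of the two lower bounds is at least half their sum, which proves the theorem. $\square$

## F Technical Lemmas

The following is a standard form of the argument of Ekeland (1974).

**Lemma F.1.** *Let $F$ be continuously differentiable on $\mathcal V$, let $v\in\mathcal V$, and let $g,\zeta>0$. Suppose that $G_F(u)\ge g$ for every $u\in\mathcal V$ with $F(v)-g\zeta<F(u)\le F(v)$. Then some $w\in\mathcal V$ with $\|w-v\|\le\zeta$ satisfies $F(w)\le F(v)-g\zeta$.*

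*Proof.* Suppose not, and let $\mathcal W=\{w\in\mathcal V:\|w-v\|\le\zeta\}$. By compactness, there is $g'\in(0,g)$ such that $F>F(v)-g'\zeta$ on $\mathcal W$.

Let $u$ minimize $F+g'\|\cdot-v\|$ on $\mathcal W$. Then $F(u)+g'\|u-v\|\le F(v)$. This forces $\|u-v\|<\zeta$ and $F(v)-g\zeta<F(u)\le F(v)$.

For any $w\in\mathcal V$ and small $t>0$, the point $u+t(w-u)$ lies in $\mathcal W$. By minimality and the triangle inequality,
$$F(u+t(w-u))\ge F(u)-g't\|w-u\|.$$
Letting $t\to0$ gives $G_F(u)\le g'<g$, a contradiction. $\square$
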